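# Sharp Oracle Efficiency for the Variance Function in Nonparametric Regression with Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the covariate is missing at random, the variance function can be estimated within $O_p(n^{-1/2})$ of an oracle that knows the mean function and the selection probability. This was proved by Cai and Wang (2023) for a twice differentiable mean and a parametric selection probability. We determine the minimax uniform distance to that oracle when the two functions are only Hölder continuous, with exponents $p$ and $\gamma$. We assume twelve error moments, a design density and a selection probability bounded above and below, and a moment bound on the dependence between response and covariate. For bandwidths $n^{-1/3}\log n\le h\le n^{-a}$, $a>0$, the distance has exact order
$$\Big(\frac{\log n}{n}\Big)^{1/2}+\Big(\frac{\log n}{n^2h}\Big)^{s/(2s+1)},\qquad s=\min(2p,\gamma,3/4),$$
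whenever this is $o\{(nh)^{-1/2}\}$. Under parametric selection and $h=n^{-1/5+o(1)}$, the root-$n$ approximation holds for $p>5/16$. If the variance function has a Lipschitz derivative and the oracle's asymptotic variance is regular, an asymptotically exact simultaneous confidence band of oracle width exists for $p>1/5$ and $\gamma>2/5$. None of these three thresholds can be lowered over the classes considered.

*Key words and phrases:* Cross-fitting, local linear regression, minimax lower bound, missing at random, oracle efficiency, simultaneous confidence band.

## 1. Introduction

Inference on a variance function has to allow for an unknown mean. Hall and Carroll (1989) and Wang et al. (2008) studied how the smoothness of the mean affects the attainable rate under a fixed design, and Shen et al. (2020) did so under a random design. By the latter two papers, a mean with Hölder exponent $1/5$ suffices for the usual rate when the variance has two derivatives. Aronow and Lopatto (2026) and Dobriban et al. (2026) treat a constant variance under multivariate random designs. These are results on rates with complete data.

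A simultaneous confidence band (SCB) requires more than a rate. The usual route is oracle efficiency: one shows that a feasible estimator is close to an infeasible one whose distribution is known. See Fan and Yao (1998) for pointwise theory and Cai and Yang (2015) for bands.

We consider the model
$$Y=g(X)+\varepsilon,\qquad \mathrm E(\varepsilon\mid X)=0,\qquad \mathrm E(\varepsilon^2\mid X)=\sigma^2(X),\tag{1.1}$$
with $X\in[0,1]$. The data are $n$ independent copies of $(\delta,\delta X,Y)$, where $\delta$ indicates that $X$ is observed. The covariate is missing at random:
$$P(\delta=1\mid X,Y)=\pi(Y).$$
The oracle smooths the squared errors $\varepsilon_i^2$ with weights $\delta_i/\pi(Y_i)$. Cai and Wang (2023, Theorem 2) showed that a spline-kernel estimator is uniformly within $O_p(n^{-1/2})$ of it when $g$ has at least two derivatives and $\pi$ is parametric. They deduced an SCB. For the mean function with missing covariates, see Efromovich (2011) and Cai et al. (2021).

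We ask how closely any estimator can follow this oracle. The oracle is random, and the distance to it can be far smaller than its own error, so minimax rates for $\sigma^2$ do not answer the question. We give upper and lower bounds that agree, including their logarithmic factors, whenever the distance is of smaller order than the oracle's standard error. The table shows the consequences for $h=n^{-1/5+o(1)}$, under the conditions of Section 2.

| Conclusion | Cai and Wang (2023) | This paper |
|---|---|---|
| Distance $O_p(n^{-1/2})$ | $p\ge2$, parametric $\pi$ | $p>5/16$, parametric $\pi$ |
| Distance $O_p\{(\log n/n)^{1/2}\}$ | $p\ge2$, parametric $\pi$ | $p>5/16$, $\gamma>5/8$ |
| Exact SCB of oracle width | $p\ge2$, parametric $\pi$ | $p>1/5$, $\gamma>2/5$ |

Each threshold in the last column is sharp over our classes, which impose no smoothness on the conditional density of $Y$.

Several ingredients are borrowed. Multiplying residuals from two independent undersmoothed fits is the double cross-fitting of Newey and Robins (2018); see also Kennedy (2023) and McClean et al. (2024). With missing covariates, this device leaves two ratio biases, one from inverting an estimated probability and one from normalizing a weighted mean. We remove the first with the inverse binomial moment of Chao and Strawderman (1972). We remove the second by rejection sampling, used in place of weighting as in Zadrozny, Langford and Abe (2003). The lower bounds use random-sign mixtures in the manner of Robins et al. (2009), Shen et al. (2020) and Kennedy et al. (2024). Here they are applied to a random target and over many windows at once.

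Section 2 gives the estimator and the theorems. Section 3 decomposes the error, Section 4 discusses tuning, and Section 5 concludes. The remaining proofs are in the Supplementary Material below.

## 2. Main Results

Write $L=\log n$ and $K_j(t)=t^jK(t)$ for a kernel $K$. Let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$. For variables $W_1,\dots,W_n$, put
$$\mathbb K_jW(x)=\frac1{nh}\sum_{i=1}^nK_j\Big(\frac{X_i-x}h\Big)W_i,\qquad j=0,1,2.$$
The local linear smoother of responses $R_i$ with weights $U_i$ is
$$\mathcal L(U,R)=\frac{\mathbb K_2U\;\mathbb K_0(UR)-\mathbb K_1U\;\mathbb K_1(UR)}{\mathbb K_0U\;\mathbb K_2U-(\mathbb K_1U)^2}.$$
The oracle is $\tilde\sigma^2=\mathcal L(\delta/\pi(Y),\varepsilon^2)$.

Let $f$ be the density of $X$, let $Z=\varepsilon^2-\sigma^2(X)$, and let $d(x)=\mathrm E\{Z^2/\pi(Y)\mid X=x\}$. Fix a sufficiently small $c_0>0$ and a sufficiently large $C_0$. All Hölder exponents lie in $(0,1]$, and all Hölder constants are at most $C_0$.

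**(A1)** $c_0\le f\le C_0$, $|g|\le C_0$, $g$ is $p$-Hölder, and $\mathrm E(\varepsilon^{12}\mid X)\le C_0$.

**(A2)** $\pi\ge c_0$, and one of the following holds.

- **(P)** An estimator $\hat\pi$ with values in $(0,1]$ satisfies $\sup_y|\hat\pi(y)-\pi(y)|=O_p(n^{-1/2})$.
- **(N)** The function $\pi$ is $\gamma$-Hölder. The conditional and marginal densities of $Y$ satisfy $f(y\mid x)\le H(y)f_Y(y)$, where $H\ge1$ and $\mathrm E\{H(Y)^4(1+|Y|)^{12}\}\le C_0$.

**(A3)** $K$ is a symmetric probability density, supported on $[-1,1]$ and Lipschitz on $\mathbb R$.

**(A4)** $n^{-1/3}L\le h\le n^{-a}$ for some $a>0$.

**(A5)** The derivative of $\sigma^2$ is $1$-Hölder, $f$ and $d$ are $\tau$-Hölder for some $\tau\le p$, and $d\ge c_0$.

Condition (P) is the property that Cai and Wang (2023) derive from their parametric model. The envelope in (N) exists if the conditional density of $X$ given $Y$ is bounded. It also exists for Gaussian errors with $\sigma$ Lipschitz and bounded below. In that case $f(y\mid x')\ge cf(y\mid x)$ for $|x-x'|\le(1+y^2)^{-1/p}$, so one can take $H=C(1+y^2)^{1/p}$.

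Our moment and bandwidth conditions are implied by theirs. Unlike them, we state the lower bound on $f$ on the closed interval and require $K(\pm1)=0$. Theorems 1 and 2 need no smoothness of $f$ or $\sigma^2$. Assumption (A5) is used only for inference on $\sigma^2$. It asks for a Lipschitz derivative where they state a continuous one, so that the smoothing bias is $O(h^2)$.

The estimator has one further tuning parameter, an integer $k$. Split the sample into four folds whose sizes differ by at most one. Each fold in turn is the evaluation fold, and the other three serve, in cyclic order, as one weight fold and two mean folds.

1. **Weights.** Under (P), let $\omega=1/\hat\pi$, fitted on the weight fold. Under (N), sort the responses in that fold and cut them into consecutive groups of sizes $k_j\in[k,2k]$. The largest members of all groups but the last divide $\mathbb R$ into right-closed intervals $D_j$. If group $j$ has $S_j$ complete cases, set
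$$\omega(y)=\frac{k_j+1}{S_j+1},\qquad y\in D_j.$$
2. **Means.** In each mean fold, retain each complete case independently with probability $\omega(Y_i)/\sup\omega$. Divide $[0,1]$ into $\lfloor n/k\rfloor$ equal cells. Let $\hat g_1$ and $\hat g_2$ be the cell averages of the retained responses in the two folds, with value zero in an empty cell.
3. **Residual products.** For complete cases in the evaluation fold, set
$$\omega_i=\omega(Y_i),\qquad \hat R_i=\{Y_i-\hat g_1(X_i)\}\{Y_i-\hat g_2(X_i)\}.$$

Pooling the four folds gives
$$\hat\sigma^2=\mathcal L(\delta\omega,\hat R).\tag{2.1}$$

Define
$$(s,\phi_n)=\begin{cases}\big(\min(2p,3/4),\ n^{-1/2}\big)&\text{under (P)},\\ \big(\min(2p,\gamma,3/4),\ (L/n)^{1/2}\big)&\text{under (N)},\end{cases}$$
and
$$\Delta_n(k)=\phi_n+\Big(\frac kn\Big)^s+\Big(\frac L{nhk}\Big)^{1/2},\qquad r_n=\Big(\frac L{n^2h}\Big)^{s/(2s+1)}.$$

**Theorem 1.** *Under (A1)–(A4), if $k/L\to\infty$ and $k\le n^{1/2}$, then*
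$$\|\hat\sigma^2-\tilde\sigma^2\|_\infty=O_p\{\Delta_n(k)\}.$$
*In particular, if $nhr_n^2\to0$, the choice $k=\lceil nr_n^{1/s}\rceil$ gives $O_p(\phi_n+r_n)$. The bounds are uniform over laws satisfying the assumptions, provided that (P), when used, holds uniformly.*

For the converse, let $\mathcal P_N$ consist of all laws satisfying (A1) and case (N) of (A2). Let $\mathcal P_P$ consist of the laws satisfying (A1) with $|Y|\le1$, $\operatorname{Var}Y\ge c_0$, and
$$\pi(y)=(1+e^{-\theta_0-\theta_1y})^{-1}\ \text{ on }[-1,1],\qquad|\theta|\le1.$$
Maximum likelihood gives (P), with $y$ ranging over $[-1,1]$, uniformly on $\mathcal P_P$.

**Theorem 2.** *Assume (A3) and (A4), and let $\mathcal P$ be $\mathcal P_P$ or $\mathcal P_N$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\inf_T\sup_{P\in\mathcal P}P\Big(\|T-\tilde\sigma^2\|_\infty>c\big[\phi_n+\min\{r_n,(nh)^{-1/2}\}\big]\Big)\ge\frac13,$$
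*where $T$ ranges over all estimators.*

Thus $\phi_n+r_n$ is the minimax distance to the oracle whenever $nhr_n^2\to0$. Rearranging the rates gives necessary and sufficient conditions for oracle efficiency.

**Corollary 1.** *Assume (A3) and (A4).*

*(a) A distance $O_p(n^{-1/2})$ is attainable uniformly on $\mathcal P_P$ if and only if $\{L/(nh)\}^s=O(n^{-1/2})$. It is never attainable uniformly on $\mathcal P_N$.*

*(b) On either class, a distance $o_p\{(nhL)^{-1/2}\}$ is uniformly attainable if and only if $hn^{1-2s}L^{4s+1}\to0$.*

The accuracy in (b) transfers the oracle's extreme-value limit to the estimator. Fix $I=[a_0,b_0]\subset(0,1)$ and put
$$R_K=\int K^2,\qquad C_K=\frac{\int K'^2}{R_K},\qquad a_h=\Big(2\log\frac{b_0-a_0}h\Big)^{1/2},\qquad b_h=a_h+\frac1{a_h}\log\frac{C_K^{1/2}}{2\pi_0},$$
where $\pi_0=3.14159\ldots$. Estimate $v(x)=R_Kd(x)/f(x)$ by
$$\hat v(x)=R_K\,\frac{\mathbb K_0[\delta\omega^2\{\hat R-\hat\sigma^2(x)\}^2](x)}{\{\mathbb K_0(\delta\omega)(x)\}^2}.$$

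**Theorem 3.** *Assume (A1)–(A5), $nh^5L\to0$, $k\le n^{1/2}$, and $\Delta_n(k)=o\{(nhL)^{-1/2}\}$. Then, for every $t\in\mathbb R$,*
$$P\Big(a_h\Big[\sup_{x\in I}\Big\{\frac{nh}{\hat v(x)}\Big\}^{1/2}|\hat\sigma^2(x)-\sigma^2(x)|-b_h\Big]\le t\Big)\to\exp(-2e^{-t}).$$
*Hence, with $q_\alpha=-\log\{-\frac12\log(1-\alpha)\}$, the band*
$$\hat\sigma^2(x)\pm\{\hat v(x)/(nh)\}^{1/2}(b_h+q_\alpha/a_h),\qquad x\in I,\tag{2.2}$$
*has limiting coverage $1-\alpha$. If $h=n^{-1/5+o(1)}$ and $s>2/5$, the conditions on $k$ hold for $k=\lceil L^3\rceil$.*

The band (2.2) has the same asymptotic width as the oracle band of Cai and Wang (2023). The next result shows that the threshold $2/5$ applies to every method, whether or not it imitates the oracle.

**Theorem 4.** *Let $s<2/5$, and let $\mathcal P$ consist of the laws in $\mathcal P_P$, or in $\mathcal P_N$, that satisfy (A5). There is $c>0$ such that*
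$$\liminf_{n\to\infty}\inf_T\sup_{P\in\mathcal P}P\Big\{\sup_I|T-\sigma^2|>c(L/n^2)^{2s/(5s+2)}\Big\}\ge\frac12.$$

This rate is polynomially slower than $n^{-2/5}$. Taking $T$ to be the midpoint of a band shows that uniform coverage above $1/2$ is then incompatible with width $n^{-2/5+o(1)}$. For $s=2p$, the exponent is the one found by Shen et al. (2020) with complete data.

## 3. Error Decomposition

Fix an evaluation fold. Write $b=k/n$, $\rho=\omega\pi-1$ and $e_l=\hat g_l-g$ for $l=1,2$. Define
$$W_m=\delta(\omega-1/\pi)\varepsilon^m\quad(m=0,2),\qquad W_R=\delta\omega\{e_1e_2-\varepsilon(e_1+e_2)\}.$$
Then
$$\delta\omega-\delta/\pi=W_0,\qquad \delta\omega\hat R-\delta\varepsilon^2/\pi=W_2+W_R.\tag{3.1}$$

Let $\mathrm E_*$ denote expectation over an evaluation observation, given the other three folds and the retention decisions. Put
$$V(W)=\sup_xh^{-1}\mathrm E_*\{W^21(|X-x|\le h)\}.$$
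In the next proposition, $\mathbb K_j$ sums over the evaluation fold only.

**Proposition 1.** *Under the conditions of Theorem 1, there is $c>0$ such that, for $W\in\{W_0,W_2,W_R\}$,*

*(a) $\|\mathbb K_jW\|_\infty=O_p\{\Delta_n(k)\}$ for $j=0,1,2$;*

*(b) $V(W)=O_p(k^{-1}+n^{-c})$ and $\mathrm E_*W^6=O_p(1)$.*

**Proof of Theorem 1.** By Lemma 1 below, the five kernel sums defining $\tilde\sigma^2$ are uniformly within $o_p(1)$ of their bounded expectations. The expected Gram matrix is
$$\int K(t)(1,t)^T(1,t)f(x+ht)\,dt.$$
It is uniformly positive definite, since $f(x+ht)\ge c_0$ on at least one half of $[-1,1]$. Thus $\mathcal L$ is a Lipschitz function of the five sums in a fixed neighbourhood of their expectations.

By (3.1) and Proposition 1(a), added over the four folds, each feasible sum differs from its oracle counterpart by $O_p\{\Delta_n(k)\}$. This proves the first assertion.

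For $k_*=nr_n^{1/s}$, the last two terms of $\Delta_n(k_*)$ both equal $r_n$. Also $k_*/L=(nhr_n^2)^{-1}$, and $k_*\le n^{1/3}$ by (A4) and $s\le3/4$. This proves the second assertion. All bounds used depend only on the constants in the assumptions, which gives uniformity. ∎

## 4. Implementation

The two conclusions of Corollary 1 can be reached without knowing $p$ or $\gamma$.

For the root-$n$ approximation, take $k=\lceil L/h\rceil$. Then
$$\Delta_n(k)=O[\phi_n+\{L/(nh)\}^s],$$
so this choice succeeds on $\mathcal P_P$ whenever any estimator does. In particular, under (P) it gives the conclusion of Theorem 2 of Cai and Wang (2023) for every $p\ge3/8$, throughout their bandwidth range.

For the band, take $k=\lceil L^3\rceil$ and their undersmoothing order $h\asymp n^{-1/5}L^{-1/2}$. Theorem 3 then applies for every $s>2/5$.

Theorem 1 also holds, by the same proof, if both smoothers are replaced by their Nadaraya–Watson versions. Since $\hat R_i$ can be negative, the band may be intersected with $[0,\infty)$, which does not change its coverage.

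## 5. Conclusion

In the range $nhr_n^2\to0$, we have found the exact order of the cost of not knowing the mean and the selection probability. The two enter through the single index $\min(2p,\gamma)$. Once this index is large enough, giving up the parametric selection model costs only a factor $(\log n)^{1/2}$ in the distance to the oracle, and nothing in the asymptotic width of the band.

The lower bounds involving $\gamma$ use rapidly oscillating response densities, so smoothness assumptions on those densities could lower the thresholds for $\gamma$. The results are asymptotic, and we have not studied finite-sample performance.

## Supplementary Material

The positive constants $c$ and $C$ may change from line to line.

### S1. A maximal inequality

We use Lemma 8 of Chernozhukov, Chetverikov and Kato (2015). For independent vectors $(\xi_{il})_{l\le N}$, $N\ge2$,
$$\mathrm E\max_l\Big|\sum_i(\xi_{il}-\mathrm E\xi_{il})\Big|\le C\Big(\log N\,\max_l\sum_i\mathrm E\xi_{il}^2\Big)^{1/2}+C\big(\mathrm E\max_{i,l}\xi_{il}^2\big)^{1/2}\log N.\tag{S.1}$$

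**Lemma 1.** *Assume (A3), (A4) and $f\le C_0$. For sums over at most $n$ independent copies of $(X,W)$,*
$$\mathrm E\|\mathbb K_jW-\mathrm E\mathbb K_jW\|_\infty\le C\Big\{\frac{V(W)L}{nh}\Big\}^{1/2}+C\|W\|_6\,n^{-1/2},$$
$$\mathrm E\|\mathbb K_0(W^2)-\mathrm E\mathbb K_0(W^2)\|_\infty\le C\|W\|_6^2\,n^{-2/9}.$$

**Proof.** Apply (S.1) on a grid of mesh $n^{-3}$. The discretization error is negligible because $K_j$ is Lipschitz.

For the first bound, use $(\mathrm E\max_iW_i^2)^{1/2}\le n^{1/6}\|W\|_6$ and $L/(nh)\le n^{-2/3}$. For the second, use $(\mathrm E\max_iW_i^4)^{1/2}\le n^{1/3}\|W\|_6^2$ and the bound $V(W^2)\le Ch^{-2/3}\|W\|_6^4$, which follows from Hölder's inequality. ∎

### S2. Proof of Proposition 1

Put $\zeta=\phi_n+b^s$ and
$$a_m(x)=\mathrm E_*\{\rho(Y)\varepsilon^m\mid X=x\},\qquad a_*(x)=\mathrm E_*\{\rho(Y)^2(1+\varepsilon^4)\mid X=x\}.$$

**Lemma 2.** *With probability tending to one, $1\le\omega\le C$. Uniformly over intervals $A\subset[0,1]$ of length at least $1/n$,*
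$$\frac1{|A|}\int_Aa_m^2=O_p(\zeta^2)\quad(m=0,1,2),\qquad \frac1{|A|}\int_Aa_*=O_p(k^{-1}+b^{2s/3}).$$

**Proof.** Under (P), this follows from $\sup|\rho|=O_p(n^{-1/2})$. Assume (N).

The probability content of $D_j$ is a sum of at most $2k+1$ uniform spacings. By Chernoff's bound, $\max_jP(Y\in D_j)\le Cb$ with probability tending to one. Condition on responses in the weight fold for which this holds. The $S_j$ are then independent sums of independent Bernoulli variables.

*Bias and noise of the weights.* We have
$$\mathrm E\frac{k_j+1}{S_j+1}=(k_j+1)\int_0^1\prod_{i\in\text{group }j}\{1-t\pi(Y_i)\}\,dt.$$
The right side lies between $\{1-(1-c_0)^k\}/\sup_{D_j}\pi$ and $1/\inf_{D_j}\pi$.

Each weight exceeds $2/c_0$ with probability at most $e^{-ck}$. Since $k/L\to\infty$, we may cap all weights at $2/c_0$. With probability tending to one this changes none of them, and it changes their means by $O(1/n)$.

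A capped weight is a $C/k$-Lipschitz function of $S_j$. By the bounded differences inequality, its centred version $\nu_j$ satisfies $\mathrm Ee^{t\nu_j}\le e^{Ct^2/k}$. Put $\lambda(y)=\min(|D_j|,1)$ for $y\in D_j$. Since $s\le\gamma$,
$$\rho(y)=\pi(y)\nu_j+O\{\lambda(y)^s+n^{-1}\},\qquad y\in D_j.\tag{S.2}$$

*The bias terms.* Comparison with an integral gives
$$\mathrm E_*\{\lambda(Y)(1+|Y|)^{-4/3}\}\le Cb\sum_j\min(|D_j|,1)\sup_{y\in D_j}(1+|y|)^{-4/3}\le Cb.$$
Let $(q,\theta)$ be $(2,s)$ or $(4,2s/3)$. In both cases $1/(1-\theta)\le4$ and $(q+4\theta/3)/(1-\theta)\le12$. Hölder's inequality and (N) therefore give
$$\mathrm E_*\{(1+|Y|)^q\lambda(Y)^\theta\mid X=x\}\le\mathrm E_*\{H(Y)(1+|Y|)^q\lambda(Y)^\theta\}\le Cb^\theta.$$
As $|\varepsilon|\le C(1+|Y|)$ and $\lambda\le1$, the remainder in (S.2) contributes $O(b^s)$ to $a_m$. Its square contributes $O(b^{2s/3})$ to $a_*$.

*The noise terms.* The noise in $a_m(x)$ is $\sum_j\nu_jc_j(x)$, where $c_j(x)=\mathrm E_*\{\pi\varepsilon^m1(Y\in D_j)\mid X=x\}$. By Cauchy–Schwarz,
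$$\sum_jc_j(x)^2\le Cb\,\mathrm E\{H(Y)^2(1+|Y|)^4\}\le Cb.$$
The noise is thus sub-Gaussian with variance proxy $Cb/k=C/n$. Hence $\mathrm E|a_m(x)|^L\le(C\zeta)^L$.

The noise in $a_*(x)$ is at most $2\sum_j\nu_j^2m_j(x)$, where $m_j(x)=\mathrm E_*\{(1+\varepsilon^4)1(Y\in D_j)\mid X=x\}$. Here $\sum_jm_j\le C$, and $\max_jm_j\le Cb^{1/2}$ by Cauchy–Schwarz. Bernstein's inequality for the subexponential variables $\nu_j^2$ bounds the $L$th moment norm of this sum by
$$Ck^{-1}(1+L^{1/2}b^{1/4}+Lb^{1/2})\le C/k.$$

Integrate these moment bounds over $x$ and apply Markov's inequality. The lemma follows because, for any function $u$ and $|A|\ge1/n$,
$$\Big(\frac1{|A|}\int_Au^2\Big)^{1/2}\le n^{1/L}\Big(\int_0^1|u|^L\Big)^{1/L},\qquad n^{1/L}=e.\qquad∎$$

**The terms $W_0$ and $W_2$.** Missingness at random gives $\mathrm E_*(W_m\mid X)=a_m(X)$. By Lemma 2,
$$\|\mathrm E_*\mathbb K_jW_m\|_\infty=O_p(\zeta),\qquad V(W_m)=O_p(k^{-1}+b^{2s/3}),\qquad \mathrm E_*W_m^6=O_p(1).$$
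By (A4) and Young's inequality,
$$\{L/(nh)\}^{1/2}b^{s/3}\le n^{-1/3}b^{s/3}\le n^{-1/2}+b^s.$$
Lemma 1 now proves the proposition for these two terms.

**The term $W_R$.** Condition on $\omega$, with $1\le\omega\le C$. An observation in a mean fold is complete and retained with probability $(1+\rho)/\sup\omega\ge c$. With probability tending to one, every cell therefore contains at least $ck$ retained observations from each mean fold. Condition also on these counts.

The retained observations in a cell $A$ are independent draws from the law of $(X,Y)$ given $X\in A$, tilted by $1+\rho$. Their response mean is
$$\mu_A=\frac{\mathrm E_*\{(1+\rho)g(X)\mid X\in A\}+\mathrm E_*(\rho\varepsilon\mid X\in A)}{\mathrm E_*(1+\rho\mid X\in A)}.$$
Consequently,
$$e_l(x)=\beta(x)+\xi_{lA},\qquad \beta(x)=\mu_A-g(x),\qquad x\in A,$$
where the $\xi_{lA}$ are independent over $l$ and $A$ and have mean exactly zero. The Marcinkiewicz–Zygmund inequality gives $\|\xi_{lA}\|_{12}\le Ck^{-1/2}$. The quantity $\bar\beta=\|\beta\|_\infty$ is bounded, and Lemma 2 gives $\bar\beta=O_p(b^p+\zeta)$. Thus $\bar\beta^2=O_p(\zeta)$.

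We need a version of Lemma 1 for cells. Suppose the restrictions of a random function $G$ to the cells are independent, and $\|\sup_A|G|\|_6\le F$ for each cell. A window meets $O(h/b)$ cells, and there are $O(1/b)$ cells in all. Hence (S.1), on the same grid, gives
$$\mathrm E\sup_x\Big|\frac1h\int K_j\Big(\frac{t-x}h\Big)(G-\mathrm EG)(t)\,dt\Big|\le CF\Big\{\Big(\frac{Lb}h\Big)^{1/2}+\frac{Lb^{5/6}}h\Big\}\le CF\Big(\frac{Lb}h\Big)^{1/2}.\tag{S.3}$$
The last step uses $Lb^{2/3}\le Ln^{-1/3}\le h$. The bound also holds with $1_{[-1,1]}$ in place of $K_j$.

Apply it to $G=\xi_1^2+\xi_2^2+\xi_1^2\xi_2^2$, for which $F\le C/k$ by independence. This yields
$$V(W_R)=O_p(\bar\beta^2+k^{-1}).$$
The moment bounds on $\xi_{lA}$ also give $\mathrm E_*W_R^6=O_p(1)$, proving part (b).

Next,
$$\mathrm E_*(W_R\mid X)=(1+a_0)e_1e_2-a_1(e_1+e_2).$$
Kernel averages of the second term are uniformly $O_p(\zeta)$, by Cauchy–Schwarz, Lemma 2 and the preceding application of (S.3). In the first term, write
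$$e_1e_2=\beta^2+\{\beta(\xi_1+\xi_2)+\xi_1\xi_2\}.$$
The part $\beta^2$ contributes $O_p(\zeta)$. The part in braces is centred. After multiplication by the bounded function $f(1+a_0)$, it satisfies (S.3) with $F=C(\bar\beta k^{-1/2}+k^{-1})$. Combining these bounds with Lemma 1,
$$\|\mathbb K_jW_R\|_\infty=O_p\Big\{\zeta+(\bar\beta+k^{-1/2})\Big(\frac L{nh}\Big)^{1/2}\Big\}.$$
Finally, $\bar\beta\{L/(nh)\}^{1/2}\le\bar\beta^2+n^{-2/3}=O_p(\zeta)$. This proves part (a). ∎

### S3. Proof of Theorem 3

**The oracle.** The available limit theorem assumes smooth $g$ and $\pi$, so we verify the limit under our conditions. Put $Q=\delta Z/\pi(Y)$. Then
$$\mathrm E(Q\mid X)=0,\qquad \mathrm E(Q^2\mid X)=d(X),\qquad \mathrm E(Q^6\mid X)\le C.$$
On $I$, the oracle Gram matrix is $f(x)\operatorname{diag}(1,\int K_2)+O_p(n^{-c})$. Local linear smoothing reproduces linear functions, so its bias is $O_p(h^2)$. By Lemma 1, uniformly on $I$,
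$$\Big\{\frac{nh}{v(x)}\Big\}^{1/2}\{\tilde\sigma^2(x)-\sigma^2(x)\}=G_n(x)+o_p(L^{-1/2}),$$
where
$$G_n(x)=\frac{\sum_iK\{(X_i-x)/h\}Q_i}{\{nhR_Kf(x)d(x)\}^{1/2}}.$$
The covariance of $G_n$ is $\varrho\{(x-x')/h\}+O(h^\tau)$, where $\varrho=K*K/R_K$. Let $G$ be a centred stationary Gaussian process with covariance $\varrho$.

Take a grid in $I$ of mesh $hL^{-4}$. Inequality (S.1), applied to increments, bounds the oscillation of $G_n$ between grid points by
$$O_p\{L^{-7/2}+n^{1/6}L(nh)^{-1/2}\}=o_p(L^{-1/2}).$$
Dudley's entropy bound gives the same conclusion for $G(\cdot/h)$.

On the grid we use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It concerns normalized sums of $n$ independent centred $N$-vectors with coordinate variances bounded below, third and fourth absolute moments at most $B$ and $B^2$, and $\mathrm E\max_l|\xi_{il}|^6\le2B^6$. The error of Gaussian approximation over rectangles is then at most
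$$C\{B^2\log^7(Nn)/n\}^{1/6}+C\{B^2\log^3(Nn)/n^{2/3}\}^{1/3}.$$
Here $B=Ch^{-1/2}$, so the error tends to zero. By Theorem 2 of Chernozhukov, Chetverikov and Kato (2015), a covariance change of $O(h^\tau)$ changes the distribution function of the Gaussian maximum by $O(h^{\tau/3}L^{2/3})$.

Finally, $\varrho$ has compact support and $\varrho(t)=1-C_Kt^2/2+o(t^2)$. For such a process, $a_h\{\sup_{x\in I}|G(x/h)|-b_h\}$ has limiting distribution function $\exp(-2e^{-t})$ (Bickel and Rosenblatt (1973)). This proves the limit for $\tilde\sigma^2$ with the true $v$.

**The feasible band.** The condition on $\Delta_n(k)$ implies $k/L^2\to\infty$, and Theorem 1 transfers the limit to $\hat\sigma^2$. It remains to show that $\sup_I|\hat v-v|=o_p(1/L)$. We have
$$\delta\omega\{\hat R-\hat\sigma^2(x)\}-Q=W_R+W_2-\sigma^2(X)W_0+\delta\omega\{\sigma^2(X)-\hat\sigma^2(x)\}.$$
By Proposition 1(b) and the second bound in Lemma 1, the first three terms are uniformly $o_p(1/L)$ in the seminorm $W\mapsto\{\mathbb K_0(W^2)(x)\}^{1/2}$. The fourth is $O_p(n^{-c})$ in that seminorm.

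Lemma 1 and Proposition 1(a) also give $\mathbb K_0(Q^2)=fd+O_p(n^{-c})$ and $\mathbb K_0(\delta\omega)=f+O_p(n^{-c})$ on $I$. The triangle inequality completes the proof. ∎

### S4. Proofs of Theorems 2 and 4

We construct null and alternative mixtures that cannot be distinguished. In this section $w,b,r$ are positive sequences such that, for some $a'>0$,
$$n^{-1/3}\le w\le n^{-a'},\qquad b/w\to0,\qquad r\le b^s,\qquad n^2wbr^2\le L,\qquad r^2L/w\to0.\tag{S.4}$$
Fix a smooth function $B$ supported on $[-2,2]$, equal to one on $[-1,1]$, with $\int B=0$. Choose $M\asymp1/w$ points $x_m$ so that the functions $B_m(x)=B\{(x-x_m)/w\}$ have disjoint supports in $I$. Let $\kappa>0$ be a small constant. Each alternative mixture chooses $m$ uniformly, and all signs below are independent and symmetric. The response lies in $[-1,1]$.

**Construction A: a rough mean, for $s=2p$.** Let $X$ be uniform and $\pi=1/2$. Under the null, $Y$ is uniform and independent of $X$.

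Choose a Lipschitz function $\psi$ supported on $[-1,1]$ with $\sum_j\psi^2(t-j)=1$. Put $\psi_j(x)=\psi(x/b-j)$ and $\eta^2=\kappa r$. Under the alternative, let
$$g_u=\eta B_m\sum_ju_j\psi_j,\qquad q_u=g_u^2-\eta^2B_m^2=2\eta^2B_m^2\sum_ju_ju_{j+1}\psi_j\psi_{j+1},$$
$$f(y\mid x)=\tfrac12\big\{1+3g_u(x)y+\tfrac{45}4q_u(x)(y^2-\tfrac13)\big\}.$$
For large $n$ this is a density, with mean $g_u$ and variance
$$\sigma^2=1/3-\kappa rB_m^2.\tag{S.5}$$
The $p$-Hölder constant of $g_u$ is $O(\eta b^{-p})=O(\kappa^{1/2})$, so these laws belong to both classes.

It suffices to compare the full-data mixtures. The null inner product of two centred one-observation likelihood ratios is zero for different windows. For the same window it equals
$$3\int g_ug_{u'}+\tfrac{45}4\int q_uq_{u'}.$$
Given $u'$, each of these two terms is a sum of $O(w/b)$ independent signs with coefficients $O(\eta^2b)$. For the second term, this uses the independence of the products $u_ju_{j+1}$. By $(1+t)^n\le e^{nt}$, Cauchy–Schwarz and Hoeffding's lemma, the chi-squared divergence is at most
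$$M^{-1}\exp(Cn^2\eta^4bw)\le M^{-1}n^{C\kappa^2}\to0.$$

**Construction B: a rough selection probability, for $s=\gamma$.** Choose a nonzero Lipschitz function $\psi_0$ supported on $[0,1]$ and orthogonal to polynomials of degree at most four. Scale it so that $\sup|B|\sup|\psi_0|\le1/2$. With $J=\lfloor1/(2b)\rfloor$, put
$$\chi_l(y)=\sum_{j=1}^Ju_{lj}\psi_0(|y|/b-j+1),\qquad \Gamma(x,y)=1+\sum_{l=1}^MB_l(x)\chi_l(y).$$
Each $\chi_l$ is supported on $[-1/2,1/2]$, so
$$\int(y^2-1/3)\chi_l^2(y)\,dy\le-c.\tag{S.6}$$

Under the null, $f(x,y)=\Gamma/2$ and $\pi=1/2$. Under alternative $m$, with $\eta=\kappa r$,
$$1/\pi(y)=2+\eta\chi_m(y),\qquad f(x,y)=\Gamma(x,y)/\{4\pi(y)\}.$$
These are densities because $\int\Gamma\,dx=1$ and $\int\chi_m=0$. They are even in $y$, so $g=0$. They admit a constant envelope $H$, and the $\gamma$-Hölder constant of $\pi$ is $O(\eta b^{-\gamma})$. Hence they belong to $\mathcal P_N$.

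Every null law has $\sigma^2=1/3$. Under alternative $m$,
$$f(x_m)\{\sigma^2(x_m)-1/3\}=\frac\eta4\int(y^2-1/3)\chi_m^2\le-c\eta.\tag{S.7}$$

Under both hypotheses the complete cases have subdensity $\Gamma/4$. The incomplete cases have subdensity $1/4$ under the null and $(1+\eta\chi_m)/4$ under alternative $m$. Condition on all indicators and all complete cases. The posterior law of the signs is a product measure, because each factor $\Gamma(X_i,Y_i)$ involves at most one sign.

Let $u,u'$ be independent posterior draws, and let $n_0$ be the number of incomplete cases. The likelihood ratio $\Lambda$ of the two mixtures satisfies
$$\mathrm E_0\Lambda^2\le M^{-2}\sum_{m,m'}\mathrm E\exp\Big(t\sum_ju_{mj}u'_{m'j}\Big),\qquad t=n_0\eta^2b\int\psi_0^2\le Cn\eta^2b=o(1).$$

Suppose $m\ne m'$. By the product structure, $(u_m,u'_{m'})$ has the same law as two rows of a single posterior draw. Given $n_0$, it therefore has the prior law. The expectation is at most $\exp(Cn^2\eta^4b)$.

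Suppose $m=m'$, and let $N_m$ count the complete cases with $X_i$ in the support of $B_m$. All but at most $\min(N_m,J)$ signs in row $m$ remain symmetric under the posterior. The conditional expectation is thus at most $\exp\{t^2J/2+t\min(N_m,J)\}$. Since $N_m$ is binomial with mean $O(nw)$, the two cases give
$$\mathrm E_0\Lambda^2\le e^{Cn^2\eta^4b}\big[1+M^{-1}\exp\{Cn\eta^2\min(nwb,1)\}\big].\tag{S.8}$$
By (S.4), $n^2\eta^4b\le r^2L/w\to0$ and $n^2\eta^2wb\le\kappa^2L$. Hence $\mathrm E_0\Lambda^2\to1$, and the total variation distance tends to zero.

We also use this construction, for arbitrary $p$ and $\gamma$, with
$$w=h,\qquad b=n^{-1/4},\qquad \eta=\kappa(L/n)^{1/2}.\tag{S.9}$$
Here $\eta\le b^\gamma$, $n^2\eta^4b\to0$ and $n\eta^2=\kappa^2L$. The laws again lie in $\mathcal P_N$, and (S.8) again gives $\mathrm E_0\Lambda^2\to1$.

**Proof of Theorem 2.** Under every null law above, the oracle is the same statistic $O=\mathcal L(2\delta,Y^2)$. Suppose the mixtures are within $1/4$ in total variation, and $\|\tilde\sigma^2-O\|_\infty>2\Delta$ with probability tending to one under the alternative. Then every estimator $T$ satisfies
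$$P_0(\|T-\tilde\sigma^2\|_\infty>\Delta)+P_1(\|T-\tilde\sigma^2\|_\infty>\Delta)\ge3/4-o(1).\tag{S.10}$$
It suffices to obtain this separation at each of the orders $\phi_n$ and $r=\min\{r_n,(nh)^{-1/2}\}$.

*The order $r$.* We need only consider those $n$ for which $r>n^{-1/2}$. Since $s=3/4$ implies $r_n\le n^{-1/2}$, we then have $s=2p$ or $s=\gamma$. Take $w=h$ and $b=r_n^{1/s}$, so that (S.4) holds.

In Construction A,
$$\tilde\sigma^2-O=\mathcal L(2\delta,-g_u^2-2\varepsilon g_u).$$
At $x_m$, the kernel averages of $q_u$ are $o_p(\eta^2)$ because $h/b\to\infty$. The sampling error is $O_p\{\eta(nh)^{-1/2}\}=o_p(\eta^2)$. Thus $(\tilde\sigma^2-O)(x_m)=-\kappa r\{1+o_p(1)\}$.

In Construction B, the two fits have the same responses and their weights differ by $\eta\delta\chi_m(Y)$. At $x_m$, both Gram matrices converge to $\operatorname{diag}(1,\int K_2)$, and the coefficients of $O$ in the basis $(1,(X-x_m)/h)$ converge to $(1/3,0)$. Subtracting the normal equations gives
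$$(\tilde\sigma^2-O)(x_m)=\eta\Big\{\frac14\int\chi_m(1+\chi_m)(y^2-\tfrac13)\,dy+o_p(1)\Big\}.\tag{S.11}$$
By (S.6) and the vanishing moments of $\psi_0$, this has exact order $\eta$.

*The order $\phi_n$.* For $\mathcal P_N$, apply (S.11) with the parameters (S.9).

For $\mathcal P_P$, let $X$ be uniform and independent of a fixed $Y\in[-1,1]$ with $\mathrm EY=0$ and $\mathrm EY^3\ne0$. Compare $\theta=(0,0)$ with $\theta=(0,\kappa n^{-1/2})$. By Pinsker's inequality, the sample laws are within $C\kappa$ in total variation. The oracle under the first is $O$. Under the second, $1/\pi(y)=2-\kappa n^{-1/2}y+O(1/n)$, and subtracting the normal equations gives
$$(\tilde\sigma^2-O)(1/2)=-\tfrac12\kappa n^{-1/2}\{\mathrm EY^3+o_p(1)\}.$$
For each $n$, apply (S.10) to the construction with the larger separation. ∎

**Proof of Theorem 4.** Take
$$w=(L/n^2)^{s/(5s+2)},\qquad r=w^2,\qquad b=r^{1/s}.$$
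These satisfy (S.4). We check (A5).

In Construction A, $f=1$, and (S.5) bounds the second derivative of $\sigma^2$. The function $d$ is a fixed polynomial in $g_u$ and $\eta^2B_m^2$, so it is $p$-Hölder.

In Construction B, for $q\le4$, both $\int y^qf(x,y)\,dy$ and $\int y^qf(x,y)/\pi(y)\,dy$ have the form of a constant plus $\sum_lc_lB_l(x)$, with $\max_l|c_l|\le C\eta$. Since $\eta=\kappa w^2$, the functions $f$, $\sigma^2$ and $d$ have two bounded derivatives.

In both constructions $d\to8/45$ uniformly, so (A5) holds. Every null law has $\sigma^2=1/3$. By (S.5) or (S.7), every alternative has $\sup_I|\sigma^2-1/3|\ge cr$. The total variation distance between the mixtures tends to zero. The probabilities of an error exceeding $cr/3$ under the two mixtures therefore sum to at least $1-o(1)$. ∎
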